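\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\hs}{h_{\star}}
\newcommand{\en}[1]{\|#1\|_{J}}

\begin{document}

\title{Fitting Ill-conditioned Linear Dynamical Systems in Polynomial Time\\ via Cascaded Newton Descent}
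\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the output-error problem: given input--output data, find a linear dynamical system of low order whose simulated output is close to the data in least squares. We give a deterministic polynomial-time algorithm, Cascaded Newton Descent (CND), that needs no assumption on how the data were generated. On trajectories of length $T$, it returns one stable time-invariant system of order $\cO(k\log^5(kTR/\varepsilon))$ whose loss is at most $\varepsilon$ above that of every order-$k$ system with impulse response bounded by $R$, marginally stable systems included. The convergence is linear, at a rate that does not depend on the conditioning of the inputs or on the separation of the poles. A matching statement holds for frequency-weighted $H^2$ model reduction. We deduce distribution-free agnostic learning, and closed-loop identification at a nearly optimal rate without persistent excitation, both with models of nearly optimal order. Some extra order is needed in general: at order exactly $k$, the model reduction problem is NP-hard even for white inputs.
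\end{abstract}

\section{Introduction}
Fitting a linear dynamical system to data is a basic step in system identification \cite{ljungbook}, the training of recurrent models \cite{hardt}, model reduction \cite{glover,enns}, and the compression of long convolutions in sequence models \cite{massaroli}. A system with $k$ states, $d$ inputs and one output is given by
\begin{equation*}
x_{t+1}=\bm{A}x_t+\bm{B}u_t,\qquad \hat y_t=\bm{C}x_t+\bm{D}u_t .
\end{equation*}
Started at rest, it computes the convolution $\hat y_t=(h*u)_t=\sum_{j\ge0}h_ju_{t-j}$, where $h_0=\bm{D}$ and $h_j=\bm{C}\bm{A}^{j-1}\bm{B}$. We identify the system with its \emph{filter} $h(q)=\sum_j h_jq^j$. A filter has a realization with $k$ states exactly when
\begin{equation}\label{eq:order}
h=P/Q,\qquad \deg P\le k,\quad \deg Q\le k,\quad Q(0)=1,
\end{equation}
for a row vector $P$ of real polynomials and a real polynomial $Q$. Equivalently, the Hankel matrix $[h_{i+j+1}]_{i,j\ge0}$ has rank at most $k$. We then say that $h$ has \emph{order} at most $k$, and we call it \emph{stable} if it has no pole in $|q|\le1$. The output-error problem is
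\begin{equation}\label{eq:problem}
\operatorname*{minimize}_{h}\ \ \sum_t\big(y_t-(h*u)_t\big)^2\qquad\text{subject to}\quad \mathrm{order}(h)\le k .
\end{equation}

Three things make \eqref{eq:problem} difficult: (i) \emph{non-convexity}, (ii) \emph{long memory}, and (iii) \emph{ill-conditioned inputs}. The loss can have spurious local minima \cite{soderstrom}, and exhaustive search takes time exponential in $k$. Linear regression on $h_0,\dots,h_{T-1}$ is convex, but it returns a model of order about $T$, which can fit pure noise. One may try to compress that model afterwards. However, the loss weights each frequency by the energy of the input there, and this weight can vanish or vary over many orders of magnitude. A compression that is accurate in an unweighted norm can then be useless.

Avoiding local minima in such fits is a long-standing problem in system identification \cite{ljungpersp}. Hardt, Ma and Recht \cite{hardt} obtained a polynomial guarantee for white inputs and a restricted class of systems. We address the general question: \emph{for arbitrary data, can one find in polynomial time a stable system of order close to $k$ that fits as well as the best system of order $k$?} We show that one can, with a polylogarithmic factor in the order.

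\subsection{Assumptions}
We fix integers $k\ge1$ and $T\ge2$, a bound $R\ge1$, and an accuracy $\varepsilon\in(0,1)$. We treat two data models together.

\begin{assumption}[Data]\label{amp:data}
The loss has one of the following forms.
\begin{enumerate}
\item[{\rm(T)}] \emph{Trajectories.} There are $n\ge1$ arbitrary sequences $(u^{s}_t,y^{s}_t)_{t=1}^T$ in $\R^d\times\R$, with $u^s_t=0$ for $t\le0$. They satisfy $\sum_{s,t}\|u^s_t\|^2\le R^2$ and $\sum_{s,t}(y^s_t)^2\le R^2$. The loss is $\cL(h)=\sum_{s,t}(y^s_t-(h*u^s)_t)^2$.
\item[{\rm(S)}] \emph{Stationary signals.} The process $(u_t,y_t)_{t\in\mathbb Z}$ is weakly stationary, with $\E\|u_0\|^2\le R^2$ and $\E y_0^2\le R^2$. The loss is $\cL(h)=\E(y_0-(h*u)_0)^2$.
\end{enumerate}
\end{assumption}

In model (S), we assume that second moments of filtered signals can be computed in polynomial time. This is the case for finitely many frequency samples, and for processes given by stable state-space models. The latter case includes frequency-weighted $H^2$ model reduction, where $\cL(h)=\|(g-h)W\|_{H^2}^2$ for a given system $g$ and weight $W$.

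\begin{assumption}[Comparators]\label{amp:class}
The class $\cH_k$ consists of the filters of order at most $k$ such that, for all $j\ge0$,
\begin{equation*}
\|h_j\|\le R\quad\text{in model {\rm(T)}},\qquad\qquad \|h_j\|\le Re^{-j/T}\quad\text{in model {\rm(S)}}.
\end{equation*}
We write $\OPT_k=\inf_{h\in\cH_k}\cL(h)$.
\end{assumption}

Thus $T$ is the horizon in model (T) and the memory length in model (S). In model (T), the class allows eigenvalues anywhere on the unit circle. The bound $R$ will enter the order and the running time only through $\log R$. An unknown initial state can be modeled by an extra input channel equal to $\mathbf 1\{t=1\}$.

\subsection{Notation}
We write $\|\cdot\|$ for Euclidean, Hilbert space and operator norms, $(\cdot)^*$ for the adjoint, $\imath=\sqrt{-1}$, and $\|h\|_{H^2}^2=\sum_j\|h_j\|^2$. In both models $\cL(h)=\|\cA h-y\|^2$, where $\cA$ is the linear map from a filter to its response. We put $\varrho=e^{-1/T}$ in model (T) and $\varrho=1$ in model (S). A function is analytic or harmonic on a closed disk if it is so on a neighborhood of it. The letter $C$ and the notation $\cO(\cdot)$ stand for absolute constants. Running times count exact arithmetic operations.

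\subsection{Related work and contributions}
The classical methods for \eqref{eq:problem} are local search, the Steiglitz--McBride iteration \cite{steiglitz}, and pseudo-linear regression \cite{landau}. The last converges asymptotically under a positive-real condition on the unknown denominator \cite{ljungspr}. The analysis of projected stochastic gradient descent in \cite{hardt} uses a condition of the same kind, together with white inputs and data generated by a system in the class. Over-parameterization weakens that condition, but the added order grows with the inverse stability margin. Spectral and moment methods have strong finite-sample guarantees \cite{oymak,lee,bakshi}, for well-specified data and exciting random inputs. Atomic norm regularization \cite{shah} is convex, with bounds that are polynomial in the inverse stability margin.

Another line of work gives up on returning a system and predicts online. Spectral filtering handles real eigenvalues with polylogarithmically many fixed filters \cite{hsz,slip}, whereas complex eigenvalues require $\Omega(T)$ fixed filters \cite{slip}. Predictors for complex eigenvalues \cite{hlszz,usp,second,ranmilo} use past outputs and change from round to round. A regret bound for such a predictor does not by itself give one low-order system with small simulation error.

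In model reduction without weights, balanced truncation and Hankel-norm approximation come with a priori error bounds \cite{glover}. For general weights, the methods we know of are weighted balancing \cite{enns}, which has no guarantee relative to the optimum, and interpolation schemes aimed at first-order optimality conditions \cite{anic}. Greedy selection of poles has been studied in the unweighted $H^2$ norm \cite{qian}. To our knowledge, no polynomial-time method was known to match $\OPT_k$ on arbitrary data with order $\mathrm{poly}(k,\log(TR/\varepsilon))$.

We prove the following.
\begin{enumerate}[(i)]
\item CND reaches loss $\OPT_k+\varepsilon$ in polynomial time, with a stable system of order $k\cdot\mathrm{polylog}(kTR/\varepsilon)$ (Corollary~\ref{cor:fit}). The order does not depend on $d$ or on any condition number of the data. The main tool is a partition of unity by causal filters that is valid for all inputs at once (Proposition~\ref{prop:partition}).
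\item With models of this order, linear dynamical systems are agnostically learnable under every bounded distribution (Corollary~\ref{cor:agnostic}). They can also be fitted to one closed-loop trajectory with nearly optimal in-sample error (Corollary~\ref{cor:loop}).
\item In model (S), the same accuracy at order exactly $k$ is NP-hard (Theorem~\ref{thm:hard}).
\end{enumerate}

Several ingredients are classical. We use normalized coprime factorizations \cite{vidyasagar}, on disks larger than the unit disk. Cutting an analytic function along curves chosen from the level sets of an auxiliary function is in the spirit of Carleson \cite{carleson}, and splitting by Cauchy integrals is standard in rational approximation \cite{vitushkin}. Filters that reproduce the unknown modes and have concentrated spectra are used for denoising by Ostrovskii \cite{ostrovskii}, following Juditsky and Nemirovski. Regressing on the model's own output comes from \cite{landau}. The last step of our convergence proof follows the usual analysis of greedy sparse approximation \cite{natarajan,shalev}, with Proposition~\ref{prop:partition} in place of a restricted eigenvalue assumption.

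\section{Proposed method}
CND builds the model one section at a time. Each new section receives both the input and the output of the current model, and its poles are taken from a short arc of a fixed grid. We use the parameters
\begin{equation}\label{eq:parameters}
X=\frac{2kTR}{\varepsilon},\quad m=\lceil C_0\log X\rceil,\quad L=\lceil\log_2(48mkT)\rceil,\quad N=2^L,\quad \lambda=2^{-m/2},\quad \Lambda=C_2km^2L^2 .
\end{equation}
Here $C_0$, $C_2$ and the constant $C_1$ below are large absolute constants, and $C_0$ is chosen last. The algorithm decreases the objective
\begin{equation*}
J(h)=\cL(h)+\lambda\|h\|_{H^2}^2 .
\end{equation*}
It is listed as Algorithm~\ref{alg:cnd}, and its parts are described next.

\begin{algorithm}[h]
\caption{\textbf{C}ascaded \textbf{N}ewton \textbf{D}escent (CND)}\label{alg:cnd}
\begin{algorithmic}[1]
\State \textbf{Input:} the data and $k,T,R,\varepsilon$.
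\State \textbf{Initialization:} $h=0$ and $K=0$.
\While{$K<\Lambda\log(2R^2/\varepsilon)$}
\For{every block $B$}
\State Let $h_B$ minimize $J$ over $\{(1-a)h+b:\ a\in\cV_B,\ b\in\cV_B^{1\times d}\}$.
\EndFor
\State Choose $B$ that maximizes $(J(h)-J(h_B))/|B|$.
\State $h\gets h_B$ and $K\gets K+|B|$.
\EndWhile
\State \textbf{Output:} $\hat h=h$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Cells and blocks.}
For each level $\ell=0,\dots,L+1$, put $n_\ell=2^\ell$ and $s_\ell=e^{1/(2n_\ell)}$. Divide the circle of angles into $64n_\ell$ equal half-open arcs, called \emph{cells}. There are fewer than $256N$ cells in all. A level-$\ell$ cell with midpoint $\theta$ has the \emph{node} $z=e^{-\imath\theta}/s_\ell$. A \emph{block} $B$ is a nonempty set of at most $C_1mk$ cyclically consecutive cells of one level, possibly the whole level. We define
\begin{equation*}
Q_B(q)=\prod_{z\text{ node of }B}\big((1-zq)(1-\bar zq)\big)^m,\qquad |B|=\deg Q_B,\qquad \cV_B=\{p/Q_B:\ p\in\R[q],\ \deg p\le|B|\}.
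\end{equation*}
So $|B|$ is $2m$ times the number of cells of $B$.

\medskip
\noindent\textbf{Cascade update.}
If $h=P/Q$, $a=p_a/Q_B$ and $b=p_b/Q_B$, then
\begin{equation}\label{eq:cascade}
(1-a)h+b=\frac{(Q_B-p_a)P+p_bQ}{Q_BQ}.
\end{equation}
Hence $h$ always has order at most $K$, and its denominator is a product of polynomials $Q_B$. The objective is a convex quadratic in $(a,b)$. One Newton step, which uses the pseudo-inverse of the Gram matrix of the block, therefore finds $h_B$.

\medskip
\noindent\textbf{Cost.}
There are $\cO(Nmk)$ blocks, and each has $\cO(m^2kd)$ unknowns. The data part of a Gram matrix is obtained by running the filters, and the $H^2$ part by solving discrete Lyapunov equations. There are $\cO(\Lambda\log X)$ iterations. The total cost is polynomial in $k$, $d$, $T$, $\log(R/\varepsilon)$ and the size of the data.

\section{Theoretical results}
The analysis starts from the identity
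\begin{equation*}
\hs-h=\sum_i(a_i\hs-a_ih),\qquad\text{valid whenever}\quad\sum_ia_i=1 .
\end{equation*}
If $a_i$ and $a_i\hs$ both belong to one block, then the $i$-th term is an update that CND can make, whatever the current $h$ is. If also $\sum_i|a_i|^2$ is bounded on the unit circle, then the responses of these terms cannot be much larger than the response of their sum, whatever the input is. The next proposition provides such filters, up to tiny errors.

\begin{proposition}[Causal partition of unity]\label{prop:partition}
Let $\hs\in\cH_k$. There are finitely many blocks $B_i$ and filters $a_i\in\cV_{B_i}$, $b_i\in\cV_{B_i}^{1\times d}$ such that, with $\tilde h=\sum_ib_i$ and $G=(mX)^{C}$,
\begin{enumerate}[{\rm(a)}]
\item $\sum_i|B_i|\le Ckm^2L$;
\item on $|q|=1$, we have $\sum_i|a_i|^2\le CL$, $\ |1-\sum_ia_i|\le G2^{-m}$, and $\sum_i\|b_i\|\le G$;
\item on $|q|=\varrho$, we have $\|\tilde h-\hs\|+\sum_i\|b_i-a_i\tilde h\|\le G2^{-m}$.
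\end{enumerate}
The constant $C$ does not depend on $C_0$ or $C_2$.
\end{proposition}
\begin{proof}
See Section~\ref{sec:partition}.
\end{proof}

It follows that the excess loss decays geometrically in the number of states used.

\begin{theorem}[Linear convergence]\label{thm:convergence}
Under Assumptions~\ref{amp:data} and~\ref{amp:class}, every iterate $(h,K)$ of Algorithm~\ref{alg:cnd} satisfies
\begin{equation*}
\cL(h)\le\OPT_k+\frac\varepsilon2+\max\Big\{\frac\varepsilon2,\ R^2e^{-K/\Lambda}\Big\}.
\end{equation*}
\end{theorem}
\begin{proof}
See Section~\ref{sec:convergence}.
\end{proof}

The final value of $K$ is at most $\bar K:=\lceil\Lambda\log(2R^2/\varepsilon)+2C_1m^2k\rceil$. Every node has modulus at most $e^{-1/(4N)}$, and $\lambda\|\hat h\|_{H^2}^2\le J(0)\le R^2$. These facts and Theorem~\ref{thm:convergence} give our main result.

\begin{corollary}[Fitting guarantee]\label{cor:fit}
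Under Assumptions~\ref{amp:data} and~\ref{amp:class}, CND runs in polynomial time and returns a filter with
\begin{equation*}
\cL(\hat h)\le\OPT_k+\varepsilon\qquad\text{and}\qquad\mathrm{order}(\hat h)\le\bar K=\cO(k\log^5X).
\end{equation*}
It has a realization with spectral radius at most $e^{-1/(4N)}<1$, and $\|\hat h\|_{H^2}\le R2^{m/4}=X^{\cO(1)}$.
\end{corollary}

\begin{remark}[ARMAX models]
The one-step predictor of an ARMAX model with polynomials of degree at most $k$ is a filter of order at most $k$ with input $(u_t,y_{t-1})$. Minimizing its squared error is Gaussian maximum likelihood with zero initial conditions. On this input CND returns $\hat h=(P_u,P_y)/Q$, which is the predictor of the invertible model $(Q-qP_y)*y=P_u*u+Q*e$. Its residual sum of squares is at most $\varepsilon$ above that of every model whose predictor lies in $\cH_k$.
\end{remark}

\subsection{Learning from data}
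Since the returned model is small, it does not overfit. We first consider independent trajectories, with no model for the data. For a distribution over trajectories, let $\mathcal R(h)=\E\frac1T\sum_{t}(y_t-(h*u)_t)^2$. Let $\mathcal R_{\rm clip}(h)$ be the same risk when the predictions are clipped to $[-1,1]$.

\begin{corollary}[Agnostic learning]\label{cor:agnostic}
Draw $n$ trajectories independently from any distribution with $\|u_t\|\le1$ and $|y_t|\le1$. Run CND with $R\ge\sqrt{nT}$ and $\varepsilon=1/2$. Then
\begin{equation*}
\E\,\mathcal R_{\rm clip}(\hat h)\le\inf_{h\in\cH_k}\mathcal R(h)+C\sqrt{\frac{kd\log^6X}{n}}.
\end{equation*}
\end{corollary}

Next we consider one trajectory, whose inputs may be chosen by any feedback rule.

\begin{corollary}[Closed-loop identification]\label{cor:loop}
Let $y_t=(\hs*u)_t+e_t+\nu_t$ for $t\le T$, where $\hs\in\cH_k$ is fixed and $\nu$ is arbitrary. Suppose that, for some filtration, $u_t$ is $\mathcal F_{t-1}$-measurable, $e_t$ is $\mathcal F_t$-measurable, and $\E[e^{se_t}\mid\mathcal F_{t-1}]\le e^{s^2\sigma^2/2}$ for all real $s$. With probability at least $1-\delta$, if the data obey the bounds of Assumption~\ref{amp:data}, then
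\begin{equation*}
\sum_{t=1}^T\big((\hat h-\hs)*u\big)_t^2\le C\Big(\sigma^2\big(kd\log^6X+\log\tfrac1\delta\big)+\|\nu\|^2+\varepsilon\Big).
\end{equation*}
\end{corollary}
\begin{proof}
Both corollaries are proved in Section~\ref{sec:statistics}.
\end{proof}

The sequence $\nu$ accounts for outliers and model error. The term $\sigma^2kd$ is unavoidable when $T\ge kd$ and $R$ is large. Indeed, if the channels receive one unit pulse each, $k$ steps apart, then the data are $kd$ free coefficients plus noise.

\subsection{Exact order}
The guarantee of Corollary~\ref{cor:fit} cannot be achieved with no increase in the order, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
Consider model {\rm(S)} with white inputs and $y=g*u$, where $g$ is a given polynomial filter with rational coefficients. Thus $\cL(h)=\|h-g\|_{H^2}^2$. It is NP-hard to approximate $\OPT_k$ within $\varepsilon$, and it is NP-hard to find a stable filter of order at most $k$ with loss at most $\OPT_k+\varepsilon$. This holds even when $k$, $T$, $R$, $1/\varepsilon$ and $\deg g$ are bounded by a fixed polynomial in $d$.
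\end{theorem}
\begin{proof}
See Section~\ref{sec:hard}.
\end{proof}

\section{Proofs}
In Sections~\ref{sec:lemmas}--\ref{sec:convergence}, the constants $C$ do not depend on $C_0$ or $C_2$. We call a quantity \emph{negligible} if it is at most $(mX)^C2^{-m/2}$. Since $\varepsilon\ge1/X$, a large enough $C_0$ makes each of the finitely many negligible bounds below at most $\varepsilon/8$. The \emph{sector} of a level-$\ell$ cell is the closure of $\{se^{\imath\theta}:0\le s\le s_\ell,\ \theta\text{ in the cell}\}$. We will often use that $1-1/s_\ell\ge1/(3n_\ell)$.

Fix $\hs\in\cH_k$, and put $R_1=2RN$ and $R_2=R_1\sqrt N$. Summing a geometric series gives
\begin{equation}\label{eq:hbound}
\|\hs(q)\|\le R_1\quad\text{for }|q|\le e^{-1/N}\text{ in model (T), and for }|q|\le e^{1/N}\text{ in model (S).}
\end{equation}
Outside these disks, $\hs$ denotes the rational function in \eqref{eq:order}.

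\subsection{Technical lemmas}\label{sec:lemmas}
The first lemma contains all that the convergence proof uses about the inputs.

\begin{lemma}\label{lem:energy}
Let $g$ be a filter analytic on $|q|\le\varrho$, and let $a_i$ be finitely many stable scalar filters. Then
\begin{equation*}
\|\cA g\|\le eR\max_{|q|=\varrho}\|g(q)\|\qquad\text{and}\qquad\sum_i\|\cA(a_ig)\|^2\le\Big(\max_{|q|=1}\sum_i|a_i(q)|^2\Big)\|\cA g\|^2 .
\end{equation*}
For stable $g$, the second inequality also holds with $\|\cdot\|_{H^2}$ in place of $\|\cA\,\cdot\|$.
\end{lemma}
\begin{proof}
In model (S), $\|\cA g\|^2=\int g\,d\mu\,g^*$ for a positive semidefinite spectral measure $\mu$ on the unit circle, whose total trace is at most $R^2$. Both inequalities follow pointwise. The $H^2$ norm is an integral of the same kind.

In model (T), it suffices to treat one trajectory and then sum. Put $\hat u(q)=\sum_{t=1}^Tu_tq^{t-1}$. The vector $\cA g$ lists the first $T$ Taylor coefficients of $g\hat u$. By Parseval's identity on $|q|=\varrho$, its norm is at most $\varrho^{-T}\|u\|\max_{|q|=\varrho}\|g\|$, and $\varrho^{-T}=e$. Now let $f$ be the polynomial of degree less than $T$ with coefficients $\cA g$. Then $\cA(a_ig)$ lists the first $T$ coefficients of $a_if$. Hence $\sum_i\|\cA(a_ig)\|^2\le\sum_i\|a_if\|_{H^2}^2$, and the second inequality follows.
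\end{proof}

We next cancel the poles of $\hs$ in a disk larger than the unit disk, using a bounded function that is close to $1$ at the origin.

\begin{lemma}\label{lem:factor}
For each $0\le\ell\le L$ there is a scalar rational function $c_\ell$ such that $c_\ell$ and $c_\ell\hs$ are analytic on $|q|\le e^{1/n_\ell}$, and on this disk
\begin{equation*}
|c_\ell|\le1,\qquad\|c_\ell\hs\|\le R_2 .
\end{equation*}
Moreover, $c_\ell(0)$ is real and at least $1-3k/n_\ell$. In model {\rm(S)} we may, and do, take $c_L=1$.
\end{lemma}
\begin{proof}
Put $r=e^{1/n_\ell}$ and $r_0=e^{-1/N}$. Write $\hs=P/Q$ as in \eqref{eq:order}, with no zero common to $Q$ and all entries of $P$. Then $Q$ has no zero in $|q|\le r_0$, and the vector polynomial $F=(Q,P/R_2)$ vanishes nowhere. By the Fej\'er--Riesz theorem, there is a polynomial $E$ with no zero in $|q|\le r$, with $E(0)>0$, and with $|E|=\|F\|$ on $|q|=r$. Put $c_\ell=Q/E$. The maximum principle gives $\|F/E\|\le1$ on the disk, which proves the two bounds.

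Let $\mathcal M(s)$ be the mean of $\log\|F\|$ over $|q|=s$. Then $\log E(0)=\mathcal M(r)$. The number $\mathcal M(s)-k\log s$ is the mean of the subharmonic function $\log\|q^kF(1/q)\|$ over $|q|=1/s$, so it is nonincreasing in $s$. On $|q|=r_0$ we have $\|F\|\le|Q|\sqrt{1+1/N}$ by \eqref{eq:hbound}, and the mean of $\log|Q|$ there is $\log|Q(0)|=0$. Therefore
\begin{equation*}
\log E(0)\le k\log(r/r_0)+\mathcal M(r_0)\le\frac k{n_\ell}+\frac kN+\frac1{2N}\le\frac{3k}{n_\ell},
\end{equation*}
and $c_\ell(0)=1/E(0)\ge1-3k/n_\ell$. The last assertion follows from \eqref{eq:hbound}.
\end{proof}

We turn $c_\ell$ into a function that is exponentially small wherever $c_\ell$ is close to $1$. Define
\begin{equation*}
w_\ell=\frac{1-c_\ell}{1/m+1-c_\ell},\qquad\varphi_\ell=\big((1+1/m)\,w_\ell\big)^m .
\end{equation*}

\begin{lemma}\label{lem:sharpen}
The functions $w_\ell$, $\varphi_\ell$ and $(1-\varphi_\ell)\hs$ are analytic on $|q|\le e^{1/n_\ell}$. On this disk:
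\begin{enumerate}[{\rm(a)}]
\item $\re w_\ell\ge|w_\ell|^2$, and $0\le w_\ell(0)\le3mk/n_\ell$;
\item $|\varphi_\ell|\le e$ and $\|(1-\varphi_\ell)\hs\|\le emR_2$;
\item at every point where $\re w_\ell\le1/4$, we have $|\varphi_\ell|\le e2^{-m}$ and $\|\hs\|\le2R_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the index. Since $\re(1-c)\ge0$, the denominator of $w$ has modulus at least $1/m$. Also
\begin{equation*}
\re\big[(1-c)\overline{(1/m+1-c)}\big]\ge|1-c|^2\qquad\text{and}\qquad w(0)\le m(1-c(0)).
\end{equation*}
This gives (a). In particular $|w|\le1$, so $|\varphi|\le e|w|^m\le e$. The identity
\begin{equation*}
(1-\varphi)\hs=c\hs\cdot\frac{1/m}{1/m+1-c}\cdot\sum_{j=0}^{m-1}\big((1+1/m)w\big)^j
\end{equation*}
proves analyticity and the rest of (b). If $\re w\le1/4$, then $|w|\le1/2$ by (a), so $|\varphi|\le e2^{-m}$. At such a point $|1-c|=|w|/(m|1-w|)\le1/m\le1/2$, and hence $\|\hs\|\le2\|c\hs\|\le2R_2$.
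\end{proof}

The next lemma will show that the condition in (c) fails in few sectors.

\begin{lemma}\label{lem:count}
Let $v\ge0$ be harmonic on $|q|\le e^{1/n_\ell}$. At most $Cn_\ell v(0)$ cells of level $\ell$ have a point with $v>1/4$ in their sector.
\end{lemma}
\begin{proof}
Put $r=e^{1/n_\ell}$, and let $q$ be such a point. The disk of radius $r/(3n_\ell)$ about $q$ lies in the disk of radius $r$ about $0$. Every point $q'=|q|e^{\imath\theta}$ with $\theta$ in the cell satisfies $|q'-q|\le2\pi r/(64n_\ell)\le r/(6n_\ell)$. Harnack's inequality gives $v(q')\ge v(q)/3>1/12$. So the whole cell lies in the set
\begin{equation*}
\big\{\theta:\ \textstyle\sup_{0\le s<r}v(se^{\imath\theta})>1/12\big\}.
\end{equation*}
The radial maximal function of a Poisson integral is of weak type $(1,1)$ \cite[Chapter~I]{garnett}: the set where it exceeds $\alpha$ has measure at most $C/\alpha$ times the $L^1$ norm of the boundary function. Here that norm is $2\pi v(0)$. Each cell has measure $2\pi/(64n_\ell)$, and the claim follows.
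\end{proof}

Multiplying a filter by the indicator of an arc usually destroys causality. It does not if the filter is tiny along the two radii that bound the arc. For a block $B$, let $\mathbf 1_B(q)$ be the indicator that $\arg q$ lies in a cell of $B$.

\begin{lemma}\label{lem:cut}
Let $\Psi$ be a vector-valued function, analytic with $\|\Psi\|\le M$ on $|q|\le s_\ell$. Let $B$ be a block of level $\ell$. Suppose that $\|\Psi\|\le M2^{-m}$ on the sector of each cell outside $B$ that is adjacent to $B$. Then there is a function $\Phi$, with entries of the form $p/Q_B$ for complex polynomials $p$ of degree at most $|B|$, such that
\begin{equation*}
\|\Phi(q)-\mathbf 1_B(q)\Psi(q)\|\le Cn_\ell M2^{-m}\qquad\text{for }1/2\le|q|\le1 .
\end{equation*}
\end{lemma}
\begin{proof}
Put $s=s_\ell$ and $\eta=M2^{-m}$. For an arc $I$ of angles, define
\begin{equation*}
\Psi_I(q)=\frac1{2\pi\imath}\int_{\{se^{\imath\theta}:\,\theta\in I\}}\frac{\Psi(\zeta)}{\zeta-q}\,d\zeta=\frac1{2\pi}\int_I\frac{\Psi(se^{\imath\theta})}{1-z_\theta q}\,d\theta,\qquad z_\theta=\frac{e^{-\imath\theta}}s .
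\end{equation*}
For $|q|\le1$, the last denominator has modulus at least $1/(3n_\ell)$. From now on, let $I$ be the union of the cells of $B$.

We first show that $\|\Psi_I(q)-\mathbf 1_B(q)\Psi(q)\|\le Cn_\ell\eta$. If $I$ is the whole circle, the difference is zero by Cauchy's formula. Otherwise fix $q$. Extend each end of $I$ either by nothing or by half a cell, so that both ends of the new arc $I'$ are at least a quarter of a cell away from $\arg q$. The two radii at the ends of $I'$ are then at distance at least $1/(Cn_\ell)$ from $q$, and $\|\Psi\|\le\eta$ on them. Cauchy's formula for the sector of radius $s$ over $I'$ gives
\begin{equation*}
\|\Psi_{I'}(q)-\mathbf 1\{\arg q\in I'\}\Psi(q)\|\le Cn_\ell\eta .
\end{equation*}
Also $\|\Psi\|\le\eta$ on the sectors over $I'\setminus I$. So replacing $I'$ by $I$ changes the first term by at most $3n_\ell\eta$ and the second by at most $\eta$.

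Next, let $\theta$ lie in a cell with node $z$, and let $|q|\le1$. Then $|z_\theta-z|\le\pi/(64n_\ell)\le\frac12|1-zq|$, so
\begin{equation*}
\Big|\frac1{1-z_\theta q}-\sum_{j=0}^{m-1}\frac{(z_\theta-z)^jq^j}{(1-zq)^{j+1}}\Big|\le6n_\ell2^{-m}.
\end{equation*}
Define $\Phi$ by substituting this finite sum for the kernel in $\Psi_I$, cell by cell. Then $\Phi$ has the required form, and $\|\Phi-\Psi_I\|\le6n_\ell\eta$ on $|q|\le1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:partition}}\label{sec:partition}
\begin{proof}
\emph{Splitting by scale.} Put $\varphi_{-1}=1$ and $\varphi_{L+1}=w_{L+1}=0$. Let $\chi_\ell=\varphi_{\ell-1}-\varphi_\ell$ for $0\le\ell\le L+1$, so that $\sum_\ell\chi_\ell=1$. Define
\begin{equation*}
\Psi_\ell=(\chi_\ell,\ \chi_\ell\hs)\quad(0\le\ell\le L),\qquad\qquad\Psi_{L+1}=(\chi_{L+1},\ 0).
\end{equation*}
For $\ell\le L$ we have $\chi_\ell\hs=(1-\varphi_\ell)\hs-(1-\varphi_{\ell-1})\hs$. By Lemma~\ref{lem:sharpen}(b), each $\Psi_\ell$ is analytic on $|q|\le e^{1/n_\ell}$, and there $|\chi_\ell|\le2e$ and $\|\Psi_\ell\|\le M:=4emR_2$.

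The last piece is tiny on $|q|=\varrho$. In model (S), $c_L=1$ gives $\chi_{L+1}=\varphi_L=0$. In model (T), Harnack's inequality on the unit disk gives
\begin{equation*}
\re w_L(q)\le\frac{1+\varrho}{1-\varrho}\,w_L(0)\le4T\cdot\frac{3mk}N\le\frac14\qquad\text{for }|q|=\varrho .
\end{equation*}
So Lemma~\ref{lem:sharpen}(c) shows that, in both models,
\begin{equation}\label{eq:last}
|\chi_{L+1}|\le e2^{-m}\qquad\text{on }|q|=\varrho .
\end{equation}

\emph{Splitting by frequency.} Call a cell of level $\ell\ge1$ \emph{active} if $v_\ell=\re(w_{\ell-1}+w_\ell)$ exceeds $1/4$ somewhere in its sector. Call all $64$ cells of level $0$ active. Since $v_\ell\ge0$ and $v_\ell(0)\le9mk/n_\ell$, Lemma~\ref{lem:count} shows that each level has at most $C_1mk$ active cells. This fixes $C_1$. On the sector of an inactive cell, Lemma~\ref{lem:sharpen}(c) gives
\begin{equation}\label{eq:inactive}
\|\Psi_\ell\|\le2e2^{-m}(1+2R_2)\le M2^{-m}.
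\end{equation}
Let the $B_i$ be the maximal runs of cyclically consecutive active cells, over all levels. They are blocks, and $\sum_i|B_i|\le2m\cdot C_1mk(L+2)$. This proves (a).

Let $\ell(i)$ be the level of $B_i$. By \eqref{eq:inactive} and maximality, Lemma~\ref{lem:cut} applies to $\Psi_{\ell(i)}$ and $B_i$. It gives pairs $(a_i,b_i)$, for now with complex coefficients, such that
\begin{equation}\label{eq:pieces}
\|(a_i,b_i)-\mathbf 1_{B_i}\Psi_{\ell(i)}\|\le CNM2^{-m}\qquad\text{on }1/2\le|q|\le1 .
\end{equation}
The numbers $N$, $M$, $R_1$ and the number of blocks $B_i$ are all at most $(mX)^C$.

The blocks of one level are disjoint, and \eqref{eq:inactive} holds on the cells they miss. Summing \eqref{eq:pieces} therefore gives, on $|q|=1$,
\begin{equation}\label{eq:unit}
\sum_i|a_i|^2\le2(L+2)(2e)^2+1,\qquad\Big|1-\sum_ia_i\Big|\le(mX)^C2^{-m},\qquad\sum_i\|b_i\|\le(mX)^C .
\end{equation}
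On $|q|=\varrho$ we have $\|\hs\|\le R_1$. There, the second component of $\Psi_\ell$ equals $\chi_\ell\hs$ for $\ell\le L$. For $\ell=L+1$ it differs from $\chi_\ell\hs$ by at most $eR_12^{-m}$, by \eqref{eq:last}. Hence \eqref{eq:pieces} gives
\begin{equation}\label{eq:match}
\sum_i\|b_i-a_i\hs\|\le(mX)^C2^{-m}\qquad\text{on }|q|=\varrho .
\end{equation}

\emph{Real coefficients.} Replace each $f\in\{a_i,b_i\}$ by $\frac12\big(f(q)+\overline{f(\bar q)}\big)$. Now $a_i\in\cV_{B_i}$ and $b_i\in\cV_{B_i}^{1\times d}$. The bounds \eqref{eq:unit} and \eqref{eq:match} persist by convexity, because $\hs$ has real coefficients. This proves (b). By the maximum principle, \eqref{eq:unit} also holds on $|q|=\varrho$. Part (c) then follows from \eqref{eq:match} and the identities
\begin{equation*}
\tilde h-\hs=\sum_i(b_i-a_i\hs)-\Big(1-\sum_ia_i\Big)\hs,\qquad b_i-a_i\tilde h=(b_i-a_i\hs)+a_i(\hs-\tilde h).\qedhere
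\end{equation*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convergence} (linear convergence)}\label{sec:convergence}
\begin{proof}
Fix $\hs\in\cH_k$, and take $B_i,a_i,b_i,\tilde h$ from Proposition~\ref{prop:partition}. Put $\en{g}^2=\|\cA g\|^2+\lambda\|g\|_{H^2}^2$ and $E_i=b_i-a_i\tilde h$. By Lemma~\ref{lem:energy} and part (c) of the proposition,
\begin{equation*}
\|\cA(\tilde h-\hs)\|\le eRG2^{-m}\qquad\text{and}\qquad\|\cA E_i\|\le eRG2^{-m}.
\end{equation*}
Part (b) gives $\|\tilde h\|_{H^2}\le G$ and $\sum_i\|E_i\|_{H^2}^2\le CLG^2$. Also $\cL(\hs)^{1/2}\le R+eRR_1$. Since $\lambda=2^{-m/2}$, both $J(\tilde h)-\cL(\hs)$ and $\sum_i\en{E_i}^2$ are negligible. Thus
\begin{equation}\label{eq:small}
J(\tilde h)\le\cL(\hs)+\varepsilon/8,\qquad\sum_i\en{E_i}^2\le\varepsilon/8 .
\end{equation}

Let $h$ be an iterate, and suppose that $\Delta:=J(h)-J(\tilde h)\ge\varepsilon/2$. Since $J$ is a squared distance, there is a linear functional $\psi$ such that, for all stable $g$,
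\begin{equation}\label{eq:quadratic}
J(h+g)=J(h)-2\psi(g)+\en g^2,\qquad|\psi(g)|\le J(h)^{1/2}\en g .
\end{equation}
The objective never increases, so $J(h)\le J(0)\le R^2$ and $\en h\le2R$. Put
\begin{equation*}
Z=\tilde h-h,\qquad Z_i=b_i-a_ih=a_iZ+E_i,\qquad\Omega=\Delta+\en Z^2 .
\end{equation*}

Taking $g=Z$ in \eqref{eq:quadratic} gives $\psi(Z)=\Omega/2$. We have $\sum_iZ_i=Z+(1-\sum_ia_i)h$. By Lemma~\ref{lem:energy}, the value of $\psi$ on the last term is at most $2R^2G2^{-m}\le\varepsilon/8\le\Omega/4$ in absolute value. Hence
\begin{equation}\label{eq:lower}
\sum_i\psi(Z_i)\ge\Omega/4 .
\end{equation}
On the other hand, Lemma~\ref{lem:energy}, part (b) of the proposition and \eqref{eq:small} give
\begin{equation}\label{eq:upper}
\sum_i\en{Z_i}^2\le2\sum_i\en{a_iZ}^2+2\sum_i\en{E_i}^2\le CL\,\Omega .
\end{equation}

Let $\beta=\max_B(J(h)-J(h_B))/|B|$. For every real $t$, the filter $h+tZ_i=(1-ta_i)h+tb_i$ is feasible for the block $B_i$. Optimizing $t$ in \eqref{eq:quadratic} shows that $\psi(Z_i)^2\le\beta|B_i|\en{Z_i}^2$. Now \eqref{eq:lower}, the Cauchy--Schwarz inequality, part (a) and \eqref{eq:upper} yield
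\begin{equation*}
\frac{\Omega^2}{16}\le\beta\Big(\sum_i|B_i|\Big)\Big(\sum_i\en{Z_i}^2\Big)\le\beta\cdot Ckm^2L^2\,\Omega .
\end{equation*}
For $C_2$ large enough, this gives $\beta\ge\Omega/\Lambda\ge\Delta/\Lambda$. The chosen block $B$ therefore satisfies
\begin{equation*}
J(h_B)-J(\tilde h)\le(1-|B|/\Lambda)\,\Delta\le e^{-|B|/\Lambda}\Delta .
\end{equation*}

Initially $\Delta\le R^2$, and $\Delta$ never increases. So every iterate has $\Delta\le\max\{\varepsilon/2,R^2e^{-K/\Lambda}\}$. By \eqref{eq:small}, $\cL(h)\le J(h)\le\cL(\hs)+\varepsilon/8+\Delta$. The iterates do not depend on $\hs$, so we may take the infimum over $\hs\in\cH_k$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:agnostic} and~\ref{cor:loop} (learning from data)}\label{sec:statistics}
Let $[h]\in\R^{Td}$ list the first $T$ coefficients of $h$. By \eqref{eq:cascade}, the denominator of $\hat h$ is a product of at most $\bar K/(2m)$ factors, each determined by a cell. The number of possible denominators is thus at most $(256N+1)^{\bar K/(2m)}=e^{\cO(\bar K)}$. Consequently $[\hat h]$ lies in one of $e^{\cO(\bar K)}$ subspaces of dimension at most $(\bar K+1)d$. These subspaces do not depend on the data, and $\|[\hat h]\|\le R2^{m/4}$.

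\begin{proof}[Proof of Corollary~\ref{cor:agnostic}]
The vectors of norm at most $R2^{m/4}$ in these subspaces have a net of mesh $1/(n\sqrt T)$ and size $e^{\cO(\bar Kdm)}$. Moving to the nearest point of the net changes each prediction by at most $1/n$. The average clipped loss of one trajectory lies in $[0,4]$, and it changes by at most $4/n$. By Hoeffding's inequality and a union bound over the net, the expected supremum of the difference between the true and empirical clipped risks is $\cO(\sqrt{\bar Kdm/n})$.

Clipping does not increase the loss. By Corollary~\ref{cor:fit}, the empirical clipped risk of $\hat h$ is therefore at most $(\cL(h)+\varepsilon)/(nT)$ for each fixed $h\in\cH_k$. The expectation of this quantity is $\mathcal R(h)+\varepsilon/(nT)$. Finally, $\bar Km=\cO(k\log^6X)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loop}]
Enlarge each subspace by the fixed vector $[\hs]$. For one such subspace, let $x_t$ be the projection of $(u_t,\dots,u_{t-T+1})$ onto it, in orthonormal coordinates. This vector is $\mathcal F_{t-1}$-measurable. Put
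\begin{equation*}
\alpha=\varepsilon/(R2^{m/4}+R\sqrt T)^2,\qquad V=\alpha I+\sum_{t=1}^Tx_tx_t^\top .
\end{equation*}
The self-normalized bound \cite[Theorem~1]{abbasi} states that, with probability at least $1-\delta'$,
\begin{equation*}
\Big\|V^{-1/2}\sum_te_tx_t\Big\|^2\le\sigma^2\big(\log\det(V/\alpha)+2\log(1/\delta')\big).
\end{equation*}
Take a union bound over the subspaces. If the data obey Assumption~\ref{amp:data}, then $\|x_t\|\le R$, and each right-hand side is at most $\omega^2:=C\sigma^2(\bar Kdm+\log(1/\delta))$.

Use the subspace that contains $[\hat h-\hs]$. Put $f=\cA(\hat h-\hs)$ and $Y=(\|f\|^2+\varepsilon)^{1/2}$. Since $\alpha\|[\hat h-\hs]\|^2\le\varepsilon$, the Cauchy--Schwarz inequality gives $\sum_te_tf_t\le\omega Y$. The inequality $\cL(\hat h)\le\cL(\hs)+\varepsilon$ reads $\|f\|^2\le2\sum_t(e_t+\nu_t)f_t+\varepsilon$. Hence $Y^2\le2(\omega+\|\nu\|)Y+2\varepsilon$, and so $Y^2\le C(\omega^2+\|\nu\|^2+\varepsilon)$.
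\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard} (hardness at exact order)}\label{sec:hard}
\begin{proof}
We reduce from \textsc{Clique}. Take a graph on $d/2$ vertices and a clique size $k/2$, where $d$ is large and $k\le d$. Let $e_{\max}$ be the largest number of edges spanned by $k/2$ vertices. We work in the complex scalar Hardy space $H^2$, with the backward shift $\mathsf Sf=(f-f(0))/q$, which is a contraction.

\emph{The instance.} Put $\gamma=d^{-7}$, $\tau=d^{-25}$ and $r=\sqrt{1-\gamma}$. Let $z_1,\dots,z_d$ be the roots of $z^d=-r^d$. They form $d/2$ conjugate pairs, and we assign one pair to each vertex. The unit vectors $v_i=\sqrt\gamma/(1-z_iq)$ satisfy $\mathsf Sv_i=z_iv_i$. Let $V:\mathbb C^d\to H^2$ have columns $v_i$, and let $\Pi$ be the orthogonal projection onto their span. The Gram matrix $U=V^*V$ has entries $U_{ij}=\gamma/(1-\bar z_iz_j)$. Its off-diagonal entries have modulus at most $\gamma d$, so $\|U-I\|\le\gamma d^2$.

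Let $A_{ij}=1$ if the vertices of $z_i$ and $z_j$ are adjacent, and $A_{ij}=0$ otherwise. Define
\begin{equation*}
F_{ij}=-\gamma A_{ij}/U_{ji},\qquad W=VU^{-1}FU^{-1}V^*,\qquad\Sigma=\Pi+\tau W .
\end{equation*}
The matrix $F$ is Hermitian, has zero diagonal, and satisfies $\|F\|\le2d$. Hence $\|W\|\le4d$, and $\Sigma$ is positive semidefinite of rank $d$. Conjugating all $z_i$ permutes the indices and conjugates the entries of $U$ and $F$. So $\Sigma$ commutes with conjugation of Taylor coefficients. We may therefore write $\Sigma=\sum_{l=1}^df_lf_l^*$, with real $f_l$ in the span of the $v_i$. The instance is
\begin{equation*}
g=q\cdot(f_1,\dots,f_d),\qquad T=2d^7,\qquad R=d,\qquad\varepsilon=\tau\gamma .
\end{equation*}

\emph{Upper bound.} Let $S$ be the set of the $k$ indices that belong to some $k/2$ vertices, and let $e(S)$ be the number of edges these vertices span. Let $\Pi_S$ project onto the span of $\{v_i:i\in S\}$, and write $U_S,F_S$ for the principal submatrices. Since $V^*WV=F$, expanding $U_S^{-1}$ about the identity gives
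\begin{equation}\label{eq:edges}
\tr(\Pi_SW)=\tr(U_S^{-1}F_S)=\gamma\sum_{i,j\in S}A_{ij}+\cO(\gamma^2d^6)=8\gamma e(S)+\cO(\gamma/d).
\end{equation}
The filter $q\cdot(\Pi_Sf_1,\dots,\Pi_Sf_d)$ is real and has order at most $k$. Its $j$-th coefficient has norm $\cO(d\sqrt\gamma\,r^j)$, so it lies in $\cH_k$. Its loss is $\tr\Sigma-k-\tau\tr(\Pi_SW)$. With $\Theta=\tr\Sigma-k-8\varepsilon e_{\max}$, we obtain $\OPT_k\le\Theta+\varepsilon$.

\emph{Lower bound.} Let $h=P/Q$ be any stable filter of order at most $k$, in lowest terms. The space $\cK=\{p/Q:p\in\mathbb C[q],\ \deg p<k\}$ has dimension $k$. It is invariant under $\mathsf S$ and under conjugation of coefficients, and it contains the entries of $\mathsf Sh$. Thus $\cL(h)\ge\tr\Sigma-\tr(\Pi_\cK\Sigma)$. We claim that
\begin{equation}\label{eq:sound}
\tr(\Pi_\cK\Sigma)\le k+\varepsilon(8e_{\max}+2).
\end{equation}

We may assume that $\tr(\Pi_\cK\Sigma)\ge k$. Then $\xi^2:=k-\tr(\Pi_\cK\Pi)\le\tau\tr(\Pi_\cK W)\le4d^2\tau$. The number $\xi$ is the Hilbert--Schmidt norm of $(I-\Pi)\Pi_\cK$, so every unit vector $f\in\cK$ has $\|f-\Pi f\|\le\xi$. Write $\Pi f=\sum_i\alpha_i(f)v_i$. The polynomial $p_i(x)=\frac1d\sum_{l=0}^{d-1}(x/z_i)^l$ equals $1$ at $z_i$ and $0$ at the other $z_j$, and $\|p_i(\mathsf S)\|\le2$. Hence
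\begin{equation*}
p_i(\mathsf S)f\in\cK\qquad\text{and}\qquad\|p_i(\mathsf S)f-\alpha_i(f)v_i\|\le2\xi .
\end{equation*}

Let $S$ be the set of indices $i$ such that $|\alpha_i(f)|\ge1/(2d)$ for some unit $f\in\cK$. This set is a union of conjugate pairs, and $\mathrm{dist}(v_i,\cK)\le4d\xi$ for $i\in S$. If $|S|<k$, some unit $f\in\cK$ has $\alpha_i(f)=0$ for all $i\in S$. Then $\|\Pi f\|\le1/2$, which contradicts $\|f-\Pi f\|\le\xi$. So $|S|\ge k$. Moreover, every unit vector in the span of $\{v_i:i\in S\}$ is within $8d^{3/2}\xi<1$ of $\cK$. This forces $|S|=k$. As the two subspaces have equal dimension, it also gives $\|\Pi_\cK-\Pi_S\|\le8d^{3/2}\xi$. The trace norm of $W$ is at most $4d^2$, so
\begin{equation*}
|\tr((\Pi_\cK-\Pi_S)W)|\le64d^{9/2}\sqrt\tau\le\gamma .
\end{equation*}
Together with \eqref{eq:edges} and $\tr(\Pi_\cK\Pi)\le k$, this proves \eqref{eq:sound}. Thus $\cL(h)\ge\Theta-2\varepsilon$.

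\emph{Conclusion.} An $\varepsilon$-approximation of $\OPT_k$ lies within $3\varepsilon$ of $\Theta$. So does the loss of any stable filter of order at most $k$ with loss at most $\OPT_k+\varepsilon$, and that loss can be computed in polynomial time. The possible values of $\Theta$ are $8\varepsilon$ apart, so either number determines $e_{\max}$. It remains to make $g$ a polynomial with rational coefficients. Truncating it after $d^8$ terms and rounding to $\cO(\log d)$ bits moves it by at most $d^{-40}$ in $H^2$. This can be done in polynomial time, and it changes every loss of size $\cO(d)$ by $o(\varepsilon)$.
\end{proof}

\section{Conclusion}
A polylogarithmic increase in the order makes the output-error problem solvable in polynomial time on arbitrary data, to an accuracy that enters only logarithmically. The result is a single stable system, and the guarantee needs no excitation, pole separation or positive-real condition. Several questions remain. We have not optimized the factor $\log^5X$, and we do not know whether order $\cO(k)$ is achievable. Our hardness proof uses many input channels, so it does not cover exact order with one input. For $p$ outputs, fitting each output separately multiplies the state dimension by $p$, and it would be useful to remove this factor. Finally, we have not analyzed CND in finite precision.

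\end{document}
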